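# A short proof that the Phase I dual support covers every cluster of irreducible infeasible subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider an infeasible system of linear inequalities and its Phase I linear program, where the inequalities without an artificial variable form a feasible subsystem. Chinneck and Dravnieks conjectured, and Omer and Poss proved, that the support of an optimal dual solution contains an irreducible infeasible subsystem (IIS) from each cluster of IISs. We give a short, self-contained proof. Starting from the complementarity conditions, it uses one ratio test and the fact that linear equations with independent rows have a solution. The primal and dual solutions need not be extreme.

**Keywords** Systems of linear inequalities · Irreducible infeasible subsystem · Phase I · Carathéodory's theorem

## 1 Introduction

A linear model may be infeasible for several unrelated reasons. Each elementary conflict is an irreducible infeasible subsystem (IIS), and conflicts linked by shared inequalities form a cluster. After solving the Phase I linear program (LP), one can shrink the model by discarding the inequalities whose dual multiplier is zero. It is natural to ask whether an entire cluster can be lost in this way.

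Chinneck and Dravnieks (1991) conjectured that this never happens. The only proof we know is that of Omer and Poss (2021, Theorem 2). They restrict the Phase I LP to the dual support and check that the restricted solution remains optimal. To this second LP, they apply the property that an inequality whose artificial variable is positive at the optimum belongs to an IIS. This property supplies the required IIS. It is stated there without proof (Property 1, item 2), as an extension of a result of Chinneck and Dravnieks (1991).

The purpose of this note is to replace both the second LP and the imported property by a few lines of linear algebra. As Omer and Poss do, we pick a violated inequality in the cluster and look for an IIS that contains it and lies in the dual support. We write the negative of its row as a nonnegative combination of linearly independent rows of the support. The corresponding inequalities are feasible by independence, and they become infeasible when the violated inequality is added. Any IIS of the enlarged subsystem must therefore contain that inequality.

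The reduction to independent rows is the classical argument for Carathéodory's theorem (see Schrijver (1986), Chapter 7), and we write it out in full. Omer and Poss use a similar ratio test for a different purpose in their Theorem 3. The link between IISs and positive linear dependences is also classical. It goes back to Motzkin (1936) and Fan (1956), and it underlies the descriptions of IISs by Gleeson and Ryan (1990) and Rousseas et al. (2025). Our argument needs none of these characterizations, because it never has to check that a given subsystem is irreducible.

Section 2 gives the definitions, Section 3 states and proves the theorem, and Section 4 concludes.

### 1.1 Notations

Throughout,
$$\mathcal S:\quad Ax\le a,\quad Bx\le b$$
is an infeasible system of $m$ linear inequalities in $x\in\mathbb R^n$ whose subsystem $Ax\le a$ is feasible. We use the following conventions.

- Stacking the two blocks, we write $\mathcal S$ as $Mx\le h$. The $i$th row of $M$ is $M_i$.
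- For $K\subseteq\{1,\dots,m\}$, the subsystem $\{M_ix\le h_i,\ i\in K\}$ is denoted $\mathcal S_K$.
- The support of a vector $w$ is $\sigma(w)=\{i: w_i\ne0\}$.
- An empty sum is zero, and an empty system is feasible.

## 2 Irreducible infeasible subsystems and their clusters

**Definition 1** A subsystem $\mathcal S_K$ is an *IIS* if it has no solution, whereas $\mathcal S_{K'}$ has a solution for every $K'\subsetneq K$.

Every infeasible subsystem contains an IIS: among its infeasible subsystems, take one with the fewest inequalities.

**Definition 2** Form the graph whose vertices are the IISs of $\mathcal S$, with $\mathcal S_K$ and $\mathcal S_{K'}$ adjacent when $K\cap K'\neq\emptyset$. A *cluster* is the vertex set of a connected component of this graph.

## 3 Phase I sensitivity analysis

The Phase I LP and its dual are
$$
\mathrm{LP_I}:\quad \min\{\mathbf 1^Ts:\ Ax\le a,\ Bx-s\le b,\ s\ge0\},
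$$
$$
\mathrm{LD_I}:\quad \max\{-a^Ty-b^Tz:\ A^Ty+B^Tz=0,\ y\ge0,\ 0\le z\le\mathbf 1\}.
$$
Feasible solutions $(x^*,s^*)$ and $(y^*,z^*)$ are *complementary* if, for all $i$ and $j$,
$$
y_i^*(A_ix^*-a_i)=0,\qquad z_j^*(B_jx^*-s_j^*-b_j)=0,\qquad s_j^*(1-z_j^*)=0. \tag{1}
$$
By the complementary slackness theorem (Schrijver (1986), Chapter 7), two feasible solutions satisfy (1) if and only if both are optimal. Omer and Poss state the following theorem for complementary *extreme* optimal solutions. We do not assume extremality.

**Theorem 1 (Omer and Poss (2021))** *Let $(x^*,s^*)$ and $w=(y^*,z^*)$ be complementary optimal solutions of $\mathrm{LP_I}$ and $\mathrm{LD_I}$. Then every cluster contains an IIS $\mathcal S_K$ with $K\subseteq\sigma(w)$.*

*Proof* Let $C$ be a cluster and take any IIS of $C$. Being infeasible, it contains an inequality $l$ with $M_lx^*>h_l$. Since $(x^*,s^*)$ is feasible for $\mathrm{LP_I}$, this inequality belongs to $Bx\le b$ and its artificial variable is positive. Hence $w_l=1$ by (1). The dual constraints $w\ge0$ and $\sum_i w_iM_i=0$ thus give a representation
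$$
-M_l=\sum_{i\in F}\lambda_iM_i,\qquad \lambda\ge0,\qquad F\subseteq\sigma(w)\setminus\{l\}. \tag{2}
$$
Among all representations of the form (2), choose one with $|F|$ minimum.

*The subsystem $\mathcal S_F$ is feasible.* Suppose that the rows $M_i$, $i\in F$, are linearly dependent. Then $\sum_{i\in F}\mu_iM_i=0$ for some $\mu$ with a positive entry. Replace $\lambda$ by $\lambda-t\mu$, where $t=\min\{\lambda_i/\mu_i:\mu_i>0\}$. This preserves (2) and makes a coefficient zero, contradicting the minimality of $|F|$. So the rows are independent, and the equations $M_ix=h_i$, $i\in F$, have a solution.

*The subsystem $\mathcal S_{F\cup\{l\}}$ is infeasible.* By (1) and $s^*\ge0$, we have $h_i\le M_ix^*$ for all $i\in\sigma(w)$. Every solution $x$ of $\mathcal S_F$ therefore satisfies $M_ix\le M_ix^*$ for all $i\in F$, and (2) gives
$$
M_lx=-\sum_{i\in F}\lambda_iM_ix\ \ge\ -\sum_{i\in F}\lambda_iM_ix^*=M_lx^*>h_l .
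$$

Consequently, there is an IIS $\mathcal S_K$ with $K\subseteq F\cup\{l\}\subseteq\sigma(w)$. Since $\mathcal S_F$ is feasible, $l\in K$. So $\mathcal S_K$ shares an inequality with the IIS we started from, and it belongs to $C$. □

**Remark 1** By (1), $s_j^*>0$ implies $z_j^*=1$, and hence $B_jx^*-b_j=s_j^*>0$. The construction of $\mathcal S_K$ uses nothing about $l$ except that $x^*$ violates it. It therefore shows that every inequality with a positive artificial variable lies in an IIS contained in the dual support. Thus Lemma 1 of Omer and Poss (2021) and item 2 of their Property 1 are both by-products of the proof.

**Remark 2** Although the proof does not need this fact, $K=F\cup\{l\}$. Indeed, the minimality of $|F|$ gives $\lambda_i>0$ for all $i\in F$, so exchanging any one of these rows for $M_l$ preserves linear independence. Every proper subsystem of $\mathcal S_{F\cup\{l\}}$ then has independent rows and is feasible.

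The following example illustrates the reduction and shows that the dual support may contain inequalities that take part in no conflict.

**Example 1** Let $Ax\le a$ consist of $-x_1\le0$ and $-x_2\le0$, and let $Bx\le b$ consist of $x_1\le0$ and $x_2\le-1$. Number these inequalities from 1 to 4. The solutions
$$x^*=(0,0),\qquad s^*=(0,1),\qquad w=(1,1,1,1)$$
are feasible, extreme and complementary. The only violated inequality is $l=4$, and $w$ gives $-M_4=M_1+M_2+M_3$. The ratio test applied to the dependence $M_1+M_3=0$ leaves $F=\{2\}$. We obtain $\{-x_2\le0,\ x_2\le-1\}$, which is the only IIS of the system.

Inequalities 1 and 3 have positive multipliers but belong to no IIS. In particular, item 3 of Property 1 in Omer and Poss (2021), which places every inequality with $y_i^*>0$ in an IIS, does not hold as stated. Their proof of the cluster theorem does not use that item. □

## 4 Conclusion

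We have derived the cluster theorem of Omer and Poss directly from the complementarity conditions, for every optimal primal-dual pair of the Phase I LP. Once these conditions are given, the proof requires no auxiliary LP, no theorem of the alternative and no earlier result on IISs. It rests on one observation: each violated inequality conflicts with a set of inequalities of the dual support whose rows are linearly independent, and such a set is always feasible.
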